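# A Short Proof of the Matrix Completion Bound for Arbitrary Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

*Matrix completion* asks for the missing entries of a partly revealed real matrix. A standard method returns a matrix of least norm among those that fit the data. Lee and Shraibman bounded the error of this method for an arbitrary set of revealed entries. For the $\gamma_2$ norm, they showed that the best coefficient in their bound on the hidden entries is the reciprocal of an approximate $\gamma_2$ norm of the hidden set.

We give a self-contained proof of this result, with the same constants, that uses neither tensor products nor semidefinite programming. It needs one singular value decomposition and one separating hyperplane, and it determines the best coefficient for every norm. For the trace norm, a simpler argument gives a stronger bound.

## 1 Introduction

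An instance of *matrix completion* consists of a set $S$ of positions and the values of an unknown matrix $Y$ at those positions. One looks for a matrix $X$ that is close to $Y$ elsewhere too. The usual choice is a matrix of least trace norm or least $\gamma_2$ norm that equals $Y$ on $S$.

For random $S$, both approximate recovery [1] and, under further assumptions, exact recovery [2] are known. Heiman, Schechtman and Shraibman showed that expansion can take the place of randomness.

**Theorem 1 ([3])** *Suppose $S$ is the edge set of a $d$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda$. Then a completion $X$ of least $\gamma_2$ norm has mean squared error $O(\gamma_2(Y)^2\lambda/d)$.*

Their method has been carried over to biregular graphs [4] and to tensors [5]. Noisy observations, with the error measured by rank-one weights, are treated in [6].

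Our subject is the result of Lee and Shraibman [7], which assumes nothing about $S$. It gives a probability distribution $P$ on the set $\bar S$ of hidden entries such that, for every $Y$,

$$\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2\le \frac{4\gamma_2(Y)^2}{\gamma_2^{0,\infty}(\bar S)}. \tag{1}$$

The proof in [7] has three parts. The first is an error bound for any norm satisfying $\Phi(A\circ A)\le\Phi(A)^2$. The second verifies this condition for $\gamma_2$ and the trace norm. The third finds the best coefficient in the bound.

The first part [7, Theorem 8] is a single chain of inequalities. We keep that chain and claim no simplification of it in isolation. The outside machinery in [7] enters through the other two parts, and we remove it as follows.

1. The norm condition is obtained in [7] from multiplicativity under tensor products, a theorem proved for $\gamma_2$ in [8]. We get the condition from the definition of each norm by one use of the triangle inequality.

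2. To find the best coefficient, [7] expresses $\gamma_2^*$ by a semidefinite program, applies strong duality, and recognizes $\gamma_2$ in the dual program. We read the optimal solution off a hyperplane separating a ball from a polyhedron. This uses no property of $\gamma_2$ except that it is a norm.

3. For the trace norm, neither the norm condition nor the optimization is needed. The uniform distribution on $\bar S$ has a guarantee at least as good as the optimized one in [7].

The tools are classical. The first step rests on viewing $\gamma_2$ as a Schur multiplier norm (see [8, 9]). Separation is the standard way to dualize approximate norms in communication complexity (see [10]). Our contribution is to show that these suffice for the whole result.

## 2 Preliminaries

Matrices are real and of size $m\times n$. We write $A\circ B$ for the entrywise product and put $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. A set of positions is identified with its $0/1$ indicator matrix. We assume that the complement $\bar S$ of $S$ is nonempty, since otherwise $X=Y$.

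A singular value decomposition writes $A=\sum_k\sigma_kx_ky_k^T$, where $\sigma_k\ge0$ and the families $(x_k)$ and $(y_k)$ are orthonormal. The trace norm is $\|A\|_{tr}=\sum_k\sigma_k$. The Frobenius norm satisfies

$$\|A\|_F^2=\sum_{i,j}A_{ij}^2=\sum_k\sigma_k^2\le\|A\|_{tr}^2 .$$

We define $\gamma_2$ as in [7].

**Definition 2** *With $u\in\mathbb R^m$ and $v\in\mathbb R^n$ ranging over Euclidean unit vectors,*

$$\gamma_2(A)=\max_{u,v}\|A\circ uv^T\|_{tr}.$$

This is a maximum of seminorms and is at least $\max_{i,j}|A_{ij}|$, so it is a norm.

The dual of a norm $\Phi$ is $\Phi^*(W)=\max\{\langle W,A\rangle:\Phi(A)\le1\}$. Thus $\langle W,A\rangle\le\Phi^*(W)\Phi(A)$.

**Definition 3** *Let $\mathcal C$ be the set of matrices that vanish on $S$ and are at least $1$ on $\bar S$. For a norm $\Phi$, put*

$$\Phi^{0,\infty}(\bar S)=\min_{T\in\mathcal C}\Phi(T).$$

The set $\mathcal C$ is closed and convex. It contains $\bar S$ and does not contain $0$, so the minimum exists and is positive.

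Finally, we use the separating hyperplane theorem [11, Section 2.5.1]: if $\mathcal B$ and $\mathcal C$ are disjoint nonempty convex sets of matrices, then some $W\ne0$ satisfies $\langle W,B\rangle\le\langle W,T\rangle$ for all $B\in\mathcal B$ and $T\in\mathcal C$.

## 3 The algorithm

The procedure of [7] is shown in Figure 1. Its first phase completes the matrix. Its second phase looks only at $S$, and selects the distribution under which the error is measured.

> **Alg1($\Phi$).** Among the matrices equal to $Y$ on $S$, return any $X$ that minimizes $\Phi(X)$.
>
> **Alg2($\Phi$).** Among the probability distributions $P$ supported on $\bar S$ and the real matrices $Q$ supported on $S$, return a pair that minimizes $\Phi^*(P-Q)$.

Figure 1: The two phases, for a norm $\Phi$.

Here is the full statement for $\gamma_2$.

**Theorem 4 ([7, Theorem 7 and Section 5])** *Let $S$ be any set of positions, $Y$ any matrix, and $X$ an output of $\mathrm{Alg1}(\gamma_2)$.*

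1. *If $P$ is a probability distribution on $[m]\times[n]$, and $\gamma_2^*(P-Q)\le\Lambda$ for some $Q$ supported on $S$, then*
$$\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2\le4\Lambda\gamma_2(Y)^2 .$$

2. *The minimum in $\mathrm{Alg2}(\gamma_2)$ is $1/\gamma_2^{0,\infty}(\bar S)$.*

Together the two parts give (1). We prove part 1 in Section 4 and part 2 in Section 5, in each case for more general norms.

### 3.1 Using the trace norm

The analogue of part 1 for the trace norm [7, Section 3.1] can be proved at once. Let $p$ be the largest entry of $P$ on $\bar S$. Since $X=Y$ on $S$ and $\|X\|_{tr}\le\|Y\|_{tr}$,

$$\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2\le p\,\|X-Y\|_F^2\le p\,\|X-Y\|_{tr}^2\le4p\,\|Y\|_{tr}^2 . \tag{2}$$

The bound in [7] has the spectral norm $\|P-Q\|$, which is dual to the trace norm, in place of $p$. It follows from (2), because $p$ is an entry of $P-Q$ and so $p\le\|P-Q\|$.

Among distributions on $\bar S$, the uniform one has the least value of $p$. So for the trace norm the second phase can be skipped without weakening the numerical bound.

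## 4 Generalization bounds

We start with the statement for a general norm. The calculation is that of [7], which builds on [3].

**Theorem 5 ([7, Theorem 8])** *Let $\Phi$ be a norm such that*

$$\Phi(A\circ A)\le\Phi(A)^2\quad\text{for all }A. \tag{3}$$

*Let $P$ be a probability distribution on $[m]\times[n]$, and suppose $\Phi^*(P-Q)\le\Lambda$ for some $Q$ supported on $S$. Then for every $Y$, each output $X$ of $\mathrm{Alg1}(\Phi)$ satisfies*

$$\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2\le4\Lambda\Phi(Y)^2 .$$

**Proof** The matrix $D=X-Y$ vanishes on $S$, and $\Phi(D)\le\Phi(X)+\Phi(Y)\le2\Phi(Y)$. Hence

$$\langle P,D\circ D\rangle=\langle P-Q,D\circ D\rangle\le\Lambda\Phi(D\circ D)\le\Lambda\Phi(D)^2\le4\Lambda\Phi(Y)^2 .\qquad\blacksquare$$

**Lemma 6** *Condition (3) holds for $\gamma_2$ and for the trace norm.*

**Proof** Given unit vectors $u,v$, take a singular value decomposition $A\circ uv^T=\sum_k\sigma_kx_ky_k^T$. By the triangle inequality and two uses of Definition 2,

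$$\|A\circ A\circ uv^T\|_{tr}\le\sum_k\sigma_k\|A\circ x_ky_k^T\|_{tr}\le\gamma_2(A)\sum_k\sigma_k\le\gamma_2(A)^2 .$$

Now maximize over $u,v$. For the trace norm, splitting $A\circ A$ into its single entries gives $\|A\circ A\|_{tr}\le\sum_{i,j}A_{ij}^2\le\|A\|_{tr}^2$. ∎

This proves part 1 of Theorem 4. There is also a well-known quick proof of (3) from the factorization formula for $\gamma_2$, by tensoring the factors. That route requires the theorem that the factorization formula agrees with Definition 2, which Lemma 6 avoids.

## 5 Analyzing the error bound

It remains to find the value of the second phase. Condition (3) plays no role here.

**Theorem 7** *For every norm $\Phi$, the minimum in $\mathrm{Alg2}(\Phi)$ is attained and equals $1/\kappa$, where $\kappa=\Phi^{0,\infty}(\bar S)$.*

**Proof** Take $T\in\mathcal C$ with $\Phi(T)=\kappa$. Every feasible pair $P,Q$ satisfies

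$$1\le\langle P,T\rangle=\langle P-Q,T\rangle\le\kappa\,\Phi^*(P-Q).$$

For the other direction, separate the open ball $\{B:\Phi(B)<\kappa\}$ from $\mathcal C$. Taking the supremum over the ball, we obtain a matrix $W$ with

$$0<\kappa\,\Phi^*(W)\le\langle W,T\rangle\qquad\text{for all }T\in\mathcal C .$$

Any entry of $T$ on $\bar S$ can be increased without limit, so $W\ge0$ on $\bar S$. The choice $T=\bar S$ shows that we can rescale $W$ by a positive number to have $\langle W,\bar S\rangle=1$, and that then $\Phi^*(W)\le1/\kappa$. So $P=W\circ\bar S$ and $Q=-W\circ S$ form a feasible pair with $P-Q=W$. ∎

The case $\Phi=\gamma_2$ completes the proof of Theorem 4. The following two remarks are not needed for it.

**A formula for the distribution.** Even the separation theorem can be replaced by its usual nearest-point proof, which here makes $P$ explicit. Fix $0<r<\kappa$. Choose $B$ in the compact ball $\{\Phi\le r\}$ and $T\in\mathcal C$ to minimize $\|T-B\|_F$, and put $W=T-B\ne0$.

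Optimality of $T$ gives $T_{ij}=\max(1,B_{ij})$ on $\bar S$. Hence $W_{ij}=\max(1-B_{ij},0)$ there, and $\langle W,T\rangle=\langle W,\bar S\rangle$. Optimality of $B$ gives $\langle W,A-B\rangle\le0$ for every $A$ in the ball, by differentiating along the segment from $B$ to $A$. Therefore

$$0<r\,\Phi^*(W)\le\langle W,B\rangle=\langle W,\bar S\rangle-\|W\|_F^2<\langle W,\bar S\rangle .$$

Normalizing and splitting $W$ as before gives a feasible pair of value less than $1/r$, with $P_{ij}$ proportional to $\max(1-B_{ij},0)$ on $\bar S$. These pairs stay bounded as $r\uparrow\kappa$, and any limit point is optimal.

**The gain for the trace norm.** For the trace norm on $n\times n$ matrices, the Cauchy–Schwarz inequality gives $\kappa\le\|\bar S\|_{tr}\le\sqrt{n|\bar S|}$. By Theorem 7, the coefficient $\Lambda$ returned by Alg2 is therefore at least $1/\sqrt{n|\bar S|}$. The uniform distribution on $\bar S$ has coefficient $1/|\bar S|$ in (2). This is smaller by a factor of at least $\sqrt{n/2}$ whenever half or more of the entries are hidden.
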